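# Unconditionally Private Triconnectivity Monitoring and Computation at Polynomial Cost in Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed tests of network robustness usually disclose much of the topology. We show that a network can test whether it is triconnected, that is, whether it stays biconnected after any node failure, while each node learns the answer and nothing else. Privacy holds with error $2^{-\kappa}$ against any single node that follows the protocol and has unlimited computing power. We assume that the size $n$ and a degree bound $\Delta$ are known and that no edge is deleted during a run. The cost is $n^{O(\log\Delta)}\mathrm{poly}(\kappa)$, whatever the diameter. This is polynomial for bounded degree and quasi-polynomial in general. A network that passes the test can evaluate any polynomial-size circuit on its topology and private inputs with the same guarantees. The result extends to biconnected networks in which one failure creates at most $s$ articulation points, at cost $n^{O((s+1)\log\Delta)}\mathrm{poly}(\kappa)$.

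## 1. Introduction

### 1.1 Motivation and Literature Review

Robot teams and infrastructure networks need to know whether they can survive node failures. Their topology is also sensitive, since it shows which nodes to attack. A robustness test should therefore reveal its verdict and as little else as possible.

Xie et al. (2025) identify articulation points (APs) and monitor biconnectivity in time-varying networks by exchanging distance vectors. Their notion of privacy is that a node cannot reconstruct the whole graph. Each node still learns its distance to every other node, and the change flags announce the endpoints of every modified edge. This raises the question studied here: can a network verify its robustness efficiently while revealing *only* the verdict?

The appropriate definition is topology-hiding computation (Moran et al., 2015). Under public-key assumptions it is achievable at polynomial cost on all connected graphs (Akavia et al., 2020). Dufoulon et al. (2026) obtain fast private local algorithms, also under computational assumptions. Without such assumptions, topology-hiding communication is impossible in general (Hinkelmann and Jakoby, 2007), even against one node on short paths (Ball et al., 2019). The unconditional compiler of Parter and Yogev (2019) protects inputs but does not hide the graph.

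The closest earlier result is due to Ball et al. (2023), who proved that unconditional topology-hiding communication against one node is feasible on biconnected graphs. To our knowledge, the known constructions for this class with negligible error have cost exponential in the diameter, even if the graphs are triconnected and of degree three. Other protocols treat special families, such as cycles of known length (Ball et al., 2019) and subgraphs of wheels (Banoun et al., 2024).

### 1.2 Statement of Contributions

Call a network *$s$-robust* if it is biconnected and the removal of any one node leaves at most $s$ APs. For $n\ge4$, the $0$-robust networks are exactly the triconnected ones. Against one curious node, with $n$ and $\Delta$ known and no edge deleted during a run, we obtain two results.

- **A private robustness test.** The nodes decide whether the network is $s$-robust at cost $n^{O((s+1)\log\Delta)}\mathrm{poly}(\kappa)$ and learn nothing else. No connectivity promise is needed, so a network that fails the test does not reveal its weak points.
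- **Efficient topology-hiding computation.** An $s$-robust network can evaluate any polynomial-size circuit within the same bound. In particular, unconditional topology-hiding computation has polynomial cost on all triconnected graphs of bounded degree, and quasi-polynomial cost on all triconnected graphs.

The protocol lets a short cycle emulate a trusted party without any node knowing that the cycle exists. These parties serve as shortcuts in the search for further cycles, and they merge until one covers the network. After each merge the routing is rebuilt directly on the physical edges, so the emulation overhead does not compound.

We borrow several tools: secret sharing along disjoint paths (Dolev et al., 1993), replicated three-party computation (Araki et al., 2016), polynomials as oblivious key-value stores (Garimella et al., 2021), and color coding (Alon et al., 1995). The idea that a participant need not know whether a computation is taking place comes from covert computation (von Ahn et al., 2005). Our short-cycle lemma is a Moore-bound argument in the spirit of Alon et al. (2002).

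## 2. Problem Formulation

### 2.1 Notation and Graph Theory

Let $G=(V,E)$ be a simple undirected graph with $V=\{1,\dots,n\}$ and $n\ge3$. The neighbor set of node $i$ is $\mathcal N_i$, and $G[T]$ is the subgraph induced by $T$. A graph is *biconnected* if it is connected, has at least three nodes, and has no AP. A circular ladder is $0$-robust, with degree three and diameter $\Theta(n)$. A cycle is $s$-robust only for $s\ge n-3$.

Logarithms are to base two. A *word* is an element of $\mathrm{GF}(2^\lambda)$, with $\lambda$ fixed in Appendix D. A *fresh* value is uniformly random and independent of everything generated earlier.

### 2.2 Problem Settings

Communication is synchronous, and a message on an edge is seen only by its endpoints. Node $i$ knows its ID, the set $\mathcal N_i$, a private input $w_i$, and the public parameters $n$, $\Delta\ge2$, $s\ge0$ and $\kappa\ge1$. All degrees are at most $\Delta$. Nodes have independent private coins and no other setup. The *view* of a node consists of its initial knowledge, its coins and all messages that it receives.

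A public Boolean circuit $f$ maps $(G,w)$ to one value $f_i(G,w)$ per node, which is a string or the symbol $\bot$. The required output is

$$
o_i=\begin{cases}f_i(G,w),&\text{if $G$ is $s$-robust},\\ \bot,&\text{otherwise.}\end{cases}\tag{1}
$$

A protocol is *$\varepsilon$-private* if there is a randomized map $\mathrm{Sim}$ such that, for every $G$, $w$ and node $z$, the view of $z$ is within total variation distance $\varepsilon$ of $\mathrm{Sim}(z,\mathcal N_z,w_z,o_z)$. The *cost* is the total number of rounds, transmitted bits and local operations. The graph is fixed until Section 4.2.

### 2.3 Preliminaries on Paths and Colorings

We use two standard facts.

- **Fan lemma (Menger).** For distinct nodes $y,a,b$ of a biconnected graph, there are paths from $y$ to $a$ and from $y$ to $b$ that meet only at $y$. They can be found in polynomial time.
- **Perfect hash families (Naor et al., 1995).** For $1\le q\le n$, one can construct in time $2^{O(q)}\mathrm{poly}(n)$ a family of maps $V\to\{1,\dots,q\}$ such that every $q$-element set is mapped injectively by some member.

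## 3. Incremental Merging Mechanism

Sections 3.1 and 3.2 show how to emulate trusted parties invisibly. Sections 3.3 and 3.4 show how to create and merge them. Throughout, lists are padded to public lengths and all operations follow a public schedule.

### 3.1 Hidden Wires

A *contact* belongs to a node and faces one of its neighbors. It has a word as its *address*, a *level* in $\{1,\dots,n\}$, and a direction, *up* or *down*. Each node has at most $M$ contacts, with distinct addresses, where $M$ is public.

An up contact of $u$ facing $v$ and a down contact of $v$ facing $u$ are *joined* if their levels and addresses agree. Neither node is told whether they are joined.

A *relay* consists of two contacts of one node that face different neighbors: a down contact of level $t$ and an up contact of level $t+1$. Contacts outside relays are *ends*. Joins and relays link the contacts into maximal chains, called *wires*. A wire occupies one edge at each of its levels. These edges form a walk, called its *trace*. The trace includes the edges on which unjoined contacts of the wire lie.

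An *upward transmission* takes $n$ rounds. Round $t$ proceeds as follows.

1. Each up contact of level $t$ holds a word. In a relay, this is the word just read by the other contact. At an end, it is supplied by the owner, and is fresh if the owner has nothing to send.
2. Each node $u$ sends each neighbor $v$ a polynomial of degree less than $2M$. It is uniformly random subject to taking the held words at the addresses of the level-$t$ up contacts facing $v$.
3. Each down contact of level $t$ reads the value, at its own address, of the polynomial from the neighbor it faces.

A *downward transmission* reverses the directions and the order of the levels.

The values of such a polynomial at $2M$ distinct points can be prescribed freely. Hence an unjoined contact reads a fresh word generated by the neighbor it faces, which we call *noise*. For fixed addresses, the polynomial is a bijective image of the held words, the noise and further fresh words. This gives the following principle.

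> **(W)** In a transmission, each wire carries one word along its trace, and no node off the trace sees it. If the words reaching a node are jointly uniform given its view, so are the polynomials that it receives.

### 3.2 Emulation of Trusted Agents

A *line* is a pair of up ends of level 1 that belong to one node and face different neighbors.

A *committee* consists of three distinct nodes $x_1,x_2,x_3$, called *servers*, with indices taken modulo 3. Each server has an *outgoing end* (up, level 1) and an *incoming end* (down), facing different neighbors. It also has further down ends, called *jacks*.

A *wiring* is a collection of relays, lines and committees. It is *proper* if the following conditions hold.

- **(P1)** No trace repeats a node.
- **(P2)** Every committee is live or dead. It is *live* if a wire runs from the outgoing end of each $x_j$ to the incoming end of $x_{j+1}$, and the three traces form a cycle. It is *dead* if none of its contacts is joined. A server of a dead committee may also have no contacts for it and take no part.
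- **(P3)** Every line is live or dead. It is *live* if its two wires lead to jacks of one live committee and their traces meet only at the owner of the line. It is *dead* if both of its ends are unjoined.

A live committee is called an *agent*. In the *agent model*, an agent is a trusted party with private state, and it knows the owner and name of each line leading to it. In one *step*:

1. Every node writes a word on each of its lines.
2. Every agent applies a public randomized circuit to its state and the words written on its lines. It obtains a new state, an answer for each of its lines, and an answer for each of its servers.
3. The nodes read these answers. Dead lines and dead committees return fresh words.

Ordinary messages on edges may be interleaved with steps.

**Lemma 1.** *Over a proper wiring, the agent model can be executed with overhead polynomial in $n$, $M$ and $\lambda$. The execution begins with an initialization that fails with probability at most $(3nM^2)^2\,2^{-\lambda}$ and in which every node receives uniform messages.*

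*After a successful initialization, fix a node $z$ and the state of the whole network before a step. The results of the step have the distribution prescribed by the model. Given these results, the coins of $z$ and the polynomials it receives during the step are uniform, subject only to $z$ reading its prescribed answers.*

*Proof.* See Appendix A.

Node $z$ can sample this last distribution from its own state and answers. The emulation therefore does not reveal which lines and committees are live.

### 3.3 Ring Detection

The algorithm runs in *phases*, each of which introduces one committee. Every node has one line for each pair of its neighbors, called a *socket*. The following invariant holds at the start of each phase.

> **(I)** The sockets, the earlier committees and the relays form a proper wiring. Each agent $A$ has a *territory* $T_A\subseteq V$ such that $G[T_A]$ is biconnected. Exactly one socket of each node in $T_A$ leads to $A$, and no other socket does. The three wires between the servers of $A$ form a cycle $Z_A$ in $G[T_A]$, which $A$ knows.

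Initially there are no committees or relays, and the sockets have fresh addresses. A *border node* of $A$ is a node of $T_A$ with a neighbor outside $T_A$.

A phase has a public integer $k\ge3$ and a public coloring $c$ with colors $1,\dots,k$. Colors 1, 2 and 3 are each used once, on the servers $x_1,x_2,x_3$ of the new committee. If $k=3$, the other nodes are uncolored. An ordered pair $(u,v)$ of colored nodes is *admissible* if $c(u)\ne c(v)$ and

$$c(u)=j\iff c(v)=j+1\qquad(j=1,2).$$

**Step 1 (Propose links).** The *attachments* of a node are its neighbors and its sockets. Each colored node of degree at least two picks a uniformly random ordered pair of distinct attachments, its *entry* and *exit*. The other nodes are *idle*. Every node writes its neighbor list and its choice on all its sockets.

Each agent with at least two border nodes picks a random ordered pair of distinct border nodes. Every pair has at least half its uniform probability, which allows the use of finitely many coins.

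An admissible pair $(u,v)$ is a *link* in two cases.

- It is a *direct link* if the exit of $u$ is $v$ and the entry of $v$ is $u$.
- It is a *virtual link* if the exit of $u$ and the entry of $v$ are sockets leading to an agent that picked $(u,v)$.

A *ring* is a directed cycle of $k$ links that uses every color. There is at most one ring, since a ring contains $x_1$ and each node has at most one outgoing link.

**Step 2 (Pass tokens).** A *token* is a list of words indexed by labels $(y,\sigma,t)$, where $y\in\{0\}\cup V$, $\sigma\in\{+,-\}$ and $1\le t\le n$. Each non-idle node $u$ obtains a token $\theta(u,S)$ for every color set $S\ni c(u)$. It starts with a fresh token $\theta_u=\theta(u,\{c(u)\})$. The sets $S$ are processed in order of size.

- For every edge with $(u,v)$ admissible, $c(u)\in S$ and $c(v)\notin S$, node $u$ sends $v$ a token. It sends $\theta(u,S)$ if $v$ is its exit, and a fresh token otherwise.
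- If the exit of $u$ is a socket and $c(u)\in S$, then $u$ writes $\theta(u,S)$ on it.
- Each non-idle $v$ with $c(v)\notin S$ reads a token on each socket. An agent answers $\theta(u,S)$ if $(u,v)$ is its virtual link and $c(u)\in S$. Otherwise it answers with a fresh token.
- Such a node $v$ sets $\theta(v,S\cup\{c(v)\})$ to the token received at its entry, or to a fresh token if none arrived there.

Node $u$ then sets $\theta'_u=\theta(u,\{1,\dots,k\})$. If its exit is a neighbor $v$ and $(u,v)$ is not admissible, it takes $\theta'_u$ fresh instead. It writes $\theta_u$ and $\theta'_u$ on its sockets.

An agent *opens* its virtual link $(u,v)$ if $\theta'_u=\theta_v$. For the rest of the phase, it forwards polynomials both ways along this link, which thus acts as an extra edge. Every other socket acts as an edge to a separate imaginary neighbor that sends fresh polynomials.

**Step 3 (Install a trial wiring).** Each non-idle node $u$ creates contacts facing its entry and its exit. A contact labeled $(y,\sigma,t)$ has level $t$. Its address is the corresponding word of $\theta_u$ on the entry side, and of $\theta'_u$ on the exit side. Contacts with sign $+$ are up on the exit side and down on the entry side. For sign $-$ the directions are reversed.

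- Node $u$ has a *trial line*, whose up ends are $(u,+,1)$ and $(u,-,1)$.
- If $u$ is not one of $x_1,x_2,x_3$, it has a relay with down contact $(y,\sigma,t)$ and up contact $(y,\sigma,t+1)$ for all $y$, $\sigma$ and $t<n$.
- If $u=x_j$, its jacks are all down contacts $(y,\sigma,t)$ with $y\in V$. Its outgoing end is $(0,+,1)$. Its incoming end is $(0,+,1)$ for $j=2,3$ and $(0,+,k-2)$ for $j=1$.

Lemma 2 below shows that the new committee is live exactly when there is a ring. We then regard the nodes of the ring as its territory.

### 3.4 Merging and Rewiring

Two agents are *adjacent* if their territories share at least two nodes. A *group* is a connected component of this relation. The next two steps use the existing wiring and the trial wiring together.

**Step 4 (Exchange records).** Each node picks fresh addresses for its next set of sockets. It writes them on all its lines, together with its neighbor list, entry and exit. The *record* of an agent contains its phase number, its lines, these data, the cycle $Z_A$ if defined, and enough fresh coins for Step 5.

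The following exchange is repeated as many times as there are committees. Let $m_A$ be a zero word followed by all records known to $A$.

1. On each of its lines, node $y$ reads one string $a(y,y')$ for every $y'\ne y$. Agent $A$ chooses its answers uniformly subject to $a(y,y')+a(y',y)=m_A$ for all distinct $y,y'\in T_A$.
2. Each node writes all the strings it has read on all its lines.
3. Each agent $B$ forms $a(y,y')+a(y',y)$ for all distinct $y,y'\in T_B$ and every choice of a line of $y$ and a line of $y'$. It accepts the sums that begin with a zero word.

**Step 5 (Rewire).** For each group, let $H$ be the union of the graphs $G[T_A]$ over its agents, and call its oldest agent the *leader*. Using the leader's coins, all agents of the group compute the same plan, which contains:

- three wires between the leader's servers, along its original cycle;
- for each $y\in V(H)$, two paths in $H$ from $y$ to two of the leader's servers other than $y$, meeting only at $y$. Their first edges select a new socket of $y$, and the paths are to become its wires.

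On each of its lines, every node now reads a *table* of addresses. A table defines $2n+3$ relays for each ordered pair of distinct neighbors and each level $t<n$.

Every server of every committee also reads, as its answer from that committee, addresses for its incoming and outgoing ends and for $2n$ jacks per neighbor and level. These two ends keep their original levels and neighbors. A server that was idle, or whose entry or exit was a socket, in the phase of its committee takes no further part in that committee.

The group allots a separate relay to each passage of a planned wire through a node, using the table on one of its own lines at that node. It allots a separate jack of the leader to each planned socket wire. Two contacts that are to be joined receive the same address. This is the address from Step 4 if one of them is a socket end, and a fresh word otherwise. All other addresses are fresh. Finally, all old and trial contacts are discarded, and the leader's territory becomes $V(H)$.

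### 3.5 Algorithm and Analysis

Set

$$K=\min\{n,\lceil10(s+4)\log n\rceil\},\qquad p=(4\Delta^4)^{-K}n^{-20}.\tag{2}$$

A *sweep* contains one phase for every $3\le k\le K$, every ordered triple of distinct servers, and every member of a perfect hash family that colors the other nodes with $4,\dots,k$. For $k=3$ there is one phase per triple. A sweep has $2^{O(K)}\mathrm{poly}(n)$ phases.

> **Algorithm 1 (Hidden merging).**
> 1. Give all sockets fresh addresses.
> 2. Run $n^2\lceil(\kappa+2+2\log n)/p\rceil$ sweeps, executing Steps 1–5 in each phase.

An *accident* is a coincidence between two independently generated addresses, or a zero test passed by a uniform word. The *ideal execution* is Algorithm 1 in the agent model, with all accidental equalities ignored. We analyze this execution and account for accidents in Appendix D.

**Lemma 2.** *In the ideal execution on any graph, every phase has the following properties.*

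*(a) The trial wiring is proper. If there is a ring, the new committee is live and its lines are the trial lines of the ring nodes. Otherwise it is dead.*

*(b) Each agent learns exactly the records of its group. The graphs $H$ are biconnected and pairwise edge-disjoint.*

*(c) Step 5 restores (I), and the remaining agents are the leaders.*

*Proof.* See Appendix B.

To prove progress, suppose that no territory equals $V$ and no two territories share two nodes. An edge is *loose* if no territory contains both of its endpoints. A node is *interior* if it belongs to a territory and is not a border node of it.

Define a graph $\Gamma$ whose vertices are the agents and the non-interior nodes. Its edges are the loose edges and the edges from each agent to its border nodes. Write $d(v)$ for the degree in $\Gamma$.

**Lemma 3.** *If $G$ is $s$-robust, then $\Gamma$ has a cycle $C$ that contains between $3$ and $K$ nodes of $G$ and satisfies $\prod_{v\in C}(d(v)-1)\le n^{10}$.*

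**Theorem 1 (Convergence).** *If $G$ is $s$-robust, then with probability at least $1-2^{-\kappa-2}$ the ideal execution ends with exactly one agent, whose territory is $V$.*

*Proof.* Both statements are proved in Appendix C.

### 3.6 Privacy Preservation

**Lemma 4.** *In the ideal execution on any graph, all words that a given node receives or reads are uniform, mutually independent, and independent of its own coins.*

*Proof.* See Appendix D.

Thus a node cannot tell whether a ring has closed, whether it belongs to a territory, or when the merging has finished.

## 4. Distributed Robustness Check in Time-Varying Networks

### 4.1 Output Rule and Main Theorem

The agent cannot simply announce the result on a socket, because the identity of the live socket depends on the topology. The result is instead delivered through each node's smallest neighbor.

1. Node $y$ picks a fresh word $\alpha_y$ and a fresh string $\mu_y$. It writes $(\alpha_y,\mu_y,\mathcal N_y,w_y)$ on all its sockets.
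2. On each socket, node $u$ reads one (address, string) pair for each neighbor $y$. Suppose an agent has territory $V$ and finds that $o_y\ne\bot$. It then gives the smallest neighbor of $y$ the pair $(\alpha_y,\ \mu_y+(0,o_y))$ for $y$, where $0$ is the zero word. All other answers are fresh.
3. Node $u$ sends each neighbor $y$ a string-valued polynomial of degree at most $\Delta^2$, uniform subject to passing through all its pairs for $y$.
4. Node $y$ evaluates the polynomial from its smallest neighbor at $\alpha_y$ and adds $\mu_y$. If the result begins with a zero word, it outputs the remainder. Otherwise, or if it has no neighbor, it outputs $\bot$.

**Theorem 2 (Main result).** *On every graph with $n$ nodes and maximum degree at most $\Delta$, Algorithm 1 followed by the output rule produces the outputs (1) with probability at least $1-2^{-\kappa}$. The protocol is $2^{-\kappa}$-private against any single curious node. Its cost is*

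$$\Delta^{O(K)}\,\mathrm{poly}(n,\kappa,|f|)\ \le\ n^{O((s+1)\log\Delta)}\,\mathrm{poly}(\kappa,|f|).$$

*Proof.* See Appendix D.

**Corollary 1.** *In the model of Section 2.2, with $n\ge4$, the following tasks can be performed with correctness and privacy error $2^{-\kappa}$.*

*(a) For any $q\ge3$, testing $q$-vertex-connectivity and revealing only the answer, at cost $n^{O(\log\Delta)}\mathrm{poly}(\kappa)$.*

*(b) Evaluating any circuit $f$ on a triconnected network, at cost $n^{O(\log\Delta)}\mathrm{poly}(\kappa,|f|)$. This includes broadcast, anonymous broadcast and summation.*

*(c) Testing biconnectivity and revealing only the answer, at cost $\Delta^{O(n)}\mathrm{poly}(\kappa)$.*

*Proof.* For (a), take $s=0$, and let $f_i=1$ if $G$ is $q$-connected and $f_i=\bot$ otherwise. For (b), take $s=0$. For (c), take $s=n$ and $f_i=1$. ∎

### 4.2 Monitoring over Time

Let $L$ be the number of rounds in Theorem 2, and divide time into epochs of length $L$. Assume that edges may be added at any time but are deleted only between epochs. In each epoch, the nodes run the protocol with new coins on the neighbor sets they had at its start.

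Theorem 2 applies to each epoch separately. The current verdict therefore always refers to a topology at most $2L$ rounds old. Over $m$ epochs, the view of a node can be simulated from its own neighbor sets, inputs and outputs with error at most $m2^{-\kappa}$. We make no claim for an epoch during which an edge is deleted.

## 5. Conclusion

A bounded-degree network can verify that it is triconnected, and then compute, at polynomial cost while unconditionally hiding its topology from each node. The same holds for $s$-robustness with any fixed $s$. The exponent is large, so the protocol is not intended as a practical one. This paper does not settle whether polynomial cost is possible for all biconnected networks, or for triconnected networks of unbounded degree. It also does not treat colluding nodes.

## Appendix A. Proof of Lemma 1

**Committee operations.** A committee computes on bits. A bit travels on a wire as a word whose other bits are fresh. Server $x_j$ communicates with $x_{j+1}$ through its outgoing end and with $x_{j-1}$ through its incoming end. A bit $a$ is stored as $a_1+a_2+a_3$, with $x_j$ holding $a_j$ and $a_{j+1}$. There are two interactive operations.

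- *Resharing.* Each $x_j$ starts with a bit $t_j$. It sends a fresh $\rho_j$ to $x_{j+1}$, and then sends $a_j=t_j+\rho_j+\rho_{j-1}$ to $x_{j-1}$. This stores $t_1+t_2+t_3$.
- *Opening to $x_j$.* Server $x_{j+1}$ sends a fresh $\rho$ to $x_{j+2}$ and sends $a_{j+1}+\rho$ to $x_j$. Server $x_{j+2}$ sends $a_{j+2}+\rho$ to $x_j$. Server $x_j$ adds both received bits to $a_j$.

Addition is local. A server enters an input by resharing it while the others use $t_j=0$. A coin is obtained by resharing three fresh bits. A product $ab$ is obtained by resharing $t_j=a_jb_j+a_jb_{j+1}+a_{j+1}b_j$. Hence a live committee can evaluate any randomized circuit.

Each server pads its jacks to $M$ with dummies, which supply fresh words and discard their outputs.

**Execution of a step.**

1. To write $m$ on a line, its owner sends a fresh $r$ and $m+r$ from the two ends in an upward transmission.
2. Each committee enters the words read at its jacks and evaluates its circuit. The pairs of jacks that belong to lines are part of its stored state, and the circuit selects them with multiplexers.
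3. For a line with answer $m'$, the committee draws a word $r'$ and assigns $r'$ and $m'+r'$ to the two jacks. It assigns a fresh word to every other jack. It opens these words, and the servers' answers, to the respective servers.
4. The jacks send their words in a downward transmission. The owner of each line adds the two words that it reads.

**Initialization.** Each node writes a zero word, its ID and the name of the line on each of its lines. A committee stores the pairs of jacks whose first words agree, together with the sums of their remaining words. Nothing is opened. Two jacks that do not belong to the same line read independent uniform words. At most $nM$ committees have contacts, each with $3M$ jacks, so a union bound gives the stated failure probability. The messages are uniform by the analysis below.

**Live committees.** Condition on the words entered by the committee and on the values of its coins. Since a coin is a sum of three fresh bits, the contribution of any one server remains uniform.

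In a resharing, an inner node of the wire from $x_j$ to $x_{j+1}$ receives $\rho_j$ and $a_{j+1}$. Server $x_j$ receives $\rho_{j-1}$ and $a_{j+1}$. In both cases $a_{j+1}$ is masked by $\rho_{j+1}$. By (P2), this bit travels only on a wire that avoids the observer. The two received bits are therefore jointly uniform given the past.

In an opening to $x_j$, each other node receives at most one of the three messages, which is uniform because of $\rho$. Server $x_j$ receives two bits that are uniform subject to giving the opened value.

**Dead committees.** A dead server reads only noise. Each bit that it sends reaches only the neighbor faced by the sending end, and its two ends face different neighbors.

In a resharing, each bit sent by $x_j$ is masked by $\rho_j$, and $z$ receives at most one of them. The same holds for $x_{j+1}$ and $\rho$ in an opening. The bit sent by $x_{j+2}$ is masked by noise from its other neighbor. Thus every bit reaching $z$ is uniform given its past view.

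The opened value contains noise from two different neighbors of $x_j$, and this noise is used nowhere else. If $z\ne x_j$, at least one of the two terms is unknown to $z$, so the value is uniform and independent of its view. If $z=x_j$, the value is uniform, and the two received bits are uniform subject to producing it, as in the live case.

**Lines and remaining wires.** By (P1), the word on a wire reaches $z$ at most once, and it never returns to the node that generated it. By (P3), $z$ encounters at most one of the two words of another node's line in each transmission. This includes a word opened to $z$ as a server. Given the written words and the answers, that word is uniform, because of $r$, of $r'$, or of the second noise term of a dead line.

The two words read on a line of $z$ itself are uniform subject to their sum. The sum is the agent's answer for a live line, and is fresh for a dead line. Every other wire outside the committee operations carries noise, a fresh word, or a value opened by a dead committee.

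The masks used for different lines, wires and operations are distinct. The results therefore have the prescribed distribution. Given the results, the words reaching $z$ are jointly uniform subject only to its own answers. By (W), the same holds for the polynomials. Each operation uses a constant number of transmissions, which gives the cost bound. ∎

## Appendix B. Proof of Lemma 2

Assume (I) at the start of the phase.

**(a)** A token is passed to at most one next node, and that node keeps it only if the two nodes form a link. Each time a token is kept, its set $S$ gains the new holder's color. Hence $\theta(u,\{1,\dots,k\})=\theta_v$ exactly when a path of $k-1$ links leads from $v$ to $u$ through all colors. For a link $(u,v)$, it follows that $\theta'_u=\theta_v$ exactly when the link lies on a ring. In particular, a virtual link is open exactly when it lies on the ring.

The tokens $\theta_u$ are mutually independent, as are the tokens $\theta'_u$, and $\theta'_u$ is independent of $\theta_u$. A join can therefore occur only between the exit side of some $u$ and the entry side of some $v$ that face each other. The rule for inadmissible pairs forces $(u,v)$ to be a link. So the joined contacts are exactly the equally labeled contacts on the two sides of a ring link.

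The two sides of a node face different neighbors, real or imaginary. On the ring this holds because $k\ge3$. Off the ring it holds because no virtual link is open there. If a physical edge is parallel to an open link, it carries no trial contacts and only fresh polynomials.

If there is no ring, nothing is joined, so the wiring is proper and everything in it is dead. If there is a ring, admissibility makes $x_1,x_2,x_3$ consecutive on it. Servers have no trial relays. Hence the trace of a wire with a contact on the ring is a single link, or lies in the arc from $x_3$ to $x_1$. This arc is a path, which gives (P1).

The wires that start at the outgoing ends have lengths $1$, $1$ and $k-2$, and they reach the incoming ends. This gives (P2). The two wires of a ring node's trial line run in opposite directions to the first server they meet. These two servers differ from each other and from the node, and the traces meet only at the node. All other trial lines are dead. This gives (P3).

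**(b)** A sum formed in Step 4 equals $m_A$ if both lines lead to $A$, and is uniform otherwise. So $B$ accepts exactly its own message and those of adjacent agents. Repeating the exchange spreads all records through the group.

Fix a group and a node $z$. For an old agent $A$, the graph $G[T_A]-z$ is connected by (I). For the new agent, the ring without $z$ is connected through its links. A direct link is an edge of $H$. A virtual link joins two nodes of an old territory $T_B$, so $B$ belongs to the group and these nodes are connected in $G[T_B]-z$.

Thus each set $T_A\setminus\{z\}$ lies in one component of $H-z$. Adjacent agents share a node other than $z$, so $H-z$ is connected. Since $z$ is arbitrary and $H$ has at least three nodes, $H$ is biconnected.

An edge in both $G[T_A]$ and $G[T_B]$ makes $A$ and $B$ adjacent. Different groups therefore have edge-disjoint graphs $H$.

**(c)** If the leader is old, its cycle lies in $H$ by (I). If it is new, its group contains no old agent. All its links are then direct, and its ring is a cycle of $H$ that it knows from the recorded entries and exits. The remaining planned paths exist by the fan lemma.

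A group plans at most $2n+3$ wires, so there are enough relays and jacks. Different groups use different tables. They also select different sockets, because their graphs are edge-disjoint.

The joins are exactly the planned ones. Hence the leaders and the selected sockets are live, and all other committees and sockets are dead. Every unplanned relay is a wire by itself, and its trace is a path of two edges. Finally, $G[V(H)]$ is biconnected because it contains $H$ as a spanning subgraph. ∎

## Appendix C. Proofs of Lemma 3 and Theorem 1

### C.1 Proof of Lemma 3

An interior node of $T_A$ lies in no other territory. Otherwise it and one of its neighbors would lie in both. So every border node and every endpoint of a loose edge is a vertex of $\Gamma$. The graphs $G[T_A]$ are edge-disjoint and have at least three edges each. Therefore $\Gamma$ has $N\le n+|E|/3\le n^2$ vertices.

*Minimum degree.* An agent has at least two border nodes, because $G$ is biconnected and $3\le|T_A|<n$. A node in no territory has at least two loose edges. A border node of $A$ is adjacent to $A$ and has an edge leaving $T_A$, which is loose or lies in another territory. Thus $d(v)\ge2$ for all $v$.

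*Paths of degree-two vertices.* Consider a path in $\Gamma$ whose vertices all have degree two, and let $y_1,\dots,y_q$ be the nodes of $G$ on it, in order. For $3\le j\le q-1$, deleting $y_1$ and $y_j$ separates $y_2$ from $y_{j+1}$ in $\Gamma$.

The same separation holds in $G$. Indeed, a path of $G$ between non-interior nodes becomes a walk of $\Gamma$ when each maximal run of edges inside one territory is replaced by a passage through its agent. This replacement introduces no new node of $G$. Hence $y_3,\dots,y_{q-1}$ are APs of $G-y_1$, and

$$q\le s+3.\tag{3}$$

*Choice of the cycle.* If $\Gamma$ has a cycle of degree-two vertices, take it as $C$. Its product is 1, and it contains at most $s+3$ nodes by (3).

Otherwise, start a uniformly random non-backtracking walk at any vertex. Define the weight of a walk as the reciprocal of its probability, and stop as soon as the weight exceeds $N$. The walk stops after boundedly many steps, because it meets a vertex of degree at least three within every $N$ steps. A stopped walk has weight at most $N^2$.

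The probabilities of the stopped walks sum to one, so there are more than $N$ of them. Two therefore end at the same vertex. Their union contains a cycle $C$, since a non-backtracking walk in a tree is determined by its endpoints. Each vertex $v$ of $C$, except possibly the common last vertex, contributes a factor of at least $d(v)-1$ to the weight of one of the two walks. Thus

$$\prod_{v\in C}(d(v)-1)\le N^2\cdot N^2\cdot N\le n^{10}.$$

It follows that $C$ has between $1$ and $10\log n$ vertices of degree at least three. By (3), it contains at most $10(s+4)\log n$ nodes of $G$. In either case, $C$ contains at most $K$ nodes.

Finally, agents are not adjacent in $\Gamma$. A cycle with fewer than three nodes of $G$ would require two territories that share two nodes, or a loose edge inside a territory. Both are excluded. ∎

### C.2 Proof of Theorem 1

Partition $E$ into the edge sets of the graphs $H$ from the latest rewiring and single remaining edges. Each old $H$ is contained in a new one, so the partition only becomes coarser. Call a phase *productive* if it reduces the number of parts. Fewer than $n^2$ phases are productive, and an unproductive phase leaves the territories unchanged.

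Call the state *finished* if there is exactly one agent and its territory is $V$. A finished state stays finished, because any new agent is adjacent to the existing one. We claim that a sweep starting in an unfinished state contains a productive phase with probability at least $p$.

If two territories share two nodes, the first phase is productive. Otherwise no territory equals $V$, and Lemma 3 gives a cycle $C$ with $k\le K$ nodes. Orient $C$. Some phase of the sweep makes three consecutive nodes of $C$ the servers, in order, and gives all $k$ nodes distinct colors. If no earlier phase of the sweep was productive, $\Gamma$ is unchanged when this phase begins.

A node has at most $\Delta^2$ attachments, so it picks the entry and exit that follow $C$ with probability at least $\Delta^{-4}$. An agent $A$ on $C$ picks the required pair with probability at least

$$\frac1{2d(A)(d(A)-1)}\ge\frac1{4(d(A)-1)^2}.$$

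These choices are independent, and $C$ contains at most $k$ agents. By Lemma 3, all choices follow $C$ with probability at least $(4\Delta^4)^{-K}n^{-20}=p$.

In that event there is a ring. Its $k\ge3$ links come from distinct parts of the partition, and all these parts enter the same graph $H$. The phase is productive, which proves the claim.

Divide the sweeps into $n^2$ blocks of $\lceil(\kappa+2+2\log n)/p\rceil$ sweeps each. If the final state is unfinished, some block starts unfinished and contains no productive phase. This has probability at most $n^2e^{-(\kappa+2+2\log n)}\le2^{-\kappa-2}$. ∎

## Appendix D. Proofs of Lemma 4 and Theorem 2

### D.1 Proof of Lemma 4

Fix $z$. Condition on all earlier phases and on the choices in Step 1. In the ideal execution, $z$ receives only tokens, exchange strings and addresses.

*Tokens.* Every token is fresh when it is created, and its route does not depend on its value. Its set $S$ contains the color of every node that has held it. It is sent to a node only if that node's color is outside $S$, and it is never passed to two nodes. Hence the tokens reaching $z$ are distinct fresh tokens, none of which $z$ created. Whether a virtual link is opened depends only on the choices in Step 1.

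*Exchange strings.* Node $z$ reads strings $a(z,y')$ but never their partners $a(y',z)$. Given all the messages $m_A$, the strings that it reads are independent and uniform. In particular, they are independent of the coins and socket addresses contained in the records.

*Addresses.* Each address that $z$ reads in Step 5 is a fresh word or a new socket address of another node. A planned address is used only for the two contacts of one join, and these belong to different nodes. So $z$ reads it at most once and did not choose it. By the preceding paragraph, it is independent of the earlier view of $z$. ∎

### D.2 Proof of Theorem 2

**Cost.** By (2), the number of phases is $R=\Delta^{O(K)}\mathrm{poly}(n,\kappa)$. A node has at most $\Delta^2+1$ lines in any phase, however many merges have occurred. Each table has size $\mathrm{poly}(n)$, and there are at most $R$ committees. We may therefore take $M=R\cdot\mathrm{poly}(n)$.

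In its first phase, a committee performs only the initialization and Steps 4 and 5. Its circuit, and hence its traffic on the trial wiring, has size $\mathrm{poly}(n,R,\lambda)$. Older committees also process the at most $2^K$ color sets and forward that traffic. They communicate over physical edges only, so the emulations are nested to depth at most two. The output rule adds $f$ and a polynomial-size test of $s$-robustness.

The total cost is thus at most $B\lambda^{O(1)}$, where $B=\Delta^{O(K)}\mathrm{poly}(n,\kappa,|f|)$. A union bound over all pairs of words, zero tests and initializations bounds the probability of an accident or a failed initialization by $(B\lambda)^{O(1)}2^{-\lambda}$. Choose $\lambda=O(\kappa+\log B)$ so that this is at most $2^{-\kappa-2}$ and the field has more than $2M+\Delta^2$ elements. Since $\Delta^{O(K)}\le n^{O((s+1)\log\Delta)}$, the cost bound follows.

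**Reduction to the ideal execution.** Until an accident occurs, every wiring is proper by Lemma 2. In each phase, apply Lemma 1 first to the wiring in (I). This makes the old agents trusted parties, and their open links become private edges. Then apply Lemma 1 to the trial wiring on the network with these extra edges and the imaginary neighbors.

The lemma holds for each step conditionally on the entire preceding state. The applications can therefore be interleaved and repeated, even though the addresses come from earlier steps. They yield a randomized map, depending only on the data of $z$, that expands its ideal view into a physical view. The expanded view and the ideal outputs can be coupled with the real ones, except on an accident or a failed initialization.

**Correctness.** If $G$ is $s$-robust, Theorem 1 gives a unique agent with territory $V$, except with probability $2^{-\kappa-2}$. This agent learns $G$ and $w$ and computes (1). If $G$ is not $s$-robust, every agent answers with fresh pairs.

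In both cases, a node with $o_y\ne\bot$ recovers $(0,o_y)$. A non-isolated node with $o_y=\bot$ obtains a uniform string, and so outputs $\bot$ unless there is an accident. The total error is at most $2^{-\kappa-1}$.

**Privacy.** By Lemma 4, the ideal view of $z$ during Algorithm 1 can be generated by running its program on uniform words. For the output rule, assume that $G$ is not $s$-robust or that the conclusion of Theorem 1 holds.

The pairs read by $z$ are independent and uniform. Indeed, $\alpha_y$ and $\mu_y$ are unknown to $z$ for $y\ne z$, and each is used in at most one pair. The pairs that the neighbors of $z$ hold for it are fresh, apart from one pair when $o_z\ne\bot$.

The final polynomials received by $z$ are therefore uniform when $o_z=\bot$. Otherwise they are uniform subject to one condition: the polynomial from its smallest neighbor takes the value $\mu_z+(0,o_z)$ at $\alpha_z$.

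The simulator samples this ideal view from $(z,\mathcal N_z,w_z,o_z)$ and applies the expansion map. Its output is within total variation distance $2^{-\kappa-2}+2^{-\kappa-2}<2^{-\kappa}$ of the real view. ∎
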